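# Exact Gaussian Inference Along the Best Spanning Tree: A Worst-Case Link Load of Θ(L^{4/3})

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many real numbers a link must carry when the nodes of a loopy Gaussian graphical model compute exact posterior means and variances. Each node knows the graph but only its own coefficients, and local computation is not charged. If a spanning tree leaves $L$ nodes incident to non-tree edges, the extended message passing algorithm of Plarre and Kumar, relayed along that tree, puts order $L^2$ numbers on a link. We construct graphs on which every algorithm with piecewise smooth messages, confined to any one spanning tree, must put $\Omega(L^{4/3})$ numbers on some link, even to obtain a single mean. We then show that every graph has a spanning tree on which $O(L^{4/3})$ numbers per link suffice for all means and variances. The tree that minimizes $L$ can instead force $\Omega(L^2)$. If all edges may be used, the worst-case load is $\Theta(L)$, with the variances exact with probability one. For binary pairwise models it is $\Theta(L^2/\log L)$, both on the best tree and on all edges.

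*Key words:* Gaussian graphical models, message passing, spanning trees, communication lower bounds, connected partitions

## 1 Introduction

Inference in a Gaussian graphical model amounts to solving a linear system and finding the diagonal of an inverse matrix. In a sensor network, the rows of that matrix are stored at different nodes. When the graph is a tree, message passing solves the problem with a constant number of real numbers per edge. When it has loops, one may still communicate along a spanning tree, but the messages must grow to account for the remaining edges. Our subject is how much they must grow.

Plarre and Kumar [14] measure the distance to a tree by the number $L$ of *special nodes*, the endpoints of edges outside a spanning tree. They give an exact algorithm with a reported cost of $O(NL^2)$ operations on $N$ nodes, and suggest choosing the tree so that $L$ is small. Each special node broadcasts a vector of length $L$. If these broadcasts are relayed along the tree, every tree edge carries order $L^2$ numbers. Feedback message passing [8] replaces the special nodes by a feedback vertex set. It also distributes a dense matrix indexed by that set, whose size can be of order $L$. Embedded trees [16] use spanning trees as preconditioners. In [13], a junction tree is built on a spanning tree of the network, which is then adjusted to reduce communication. We know of no earlier determination of the worst-case load on the best tree.

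Two other lines of work are close to ours. Abelson [1] bounded the number of smooth messages between two processors by the rank of a mixed Hessian. For an entry of $(X+Y)^{-1}$, with $r\times r$ matrices, this gives only $\Omega(r)$. Luo and Tsitsiklis [11] obtained $\Omega(r^2)$ for a restricted, algebraic class of protocols. The second line is *spanning tree congestion*, where every edge of an $n$-node graph must be routed through a spanning tree. The worst case there is $\Theta(n^{3/2})$ [10,12]. The upper bound and its refinement in [2] use the partition theorem of Győri [5] and Lovász [9], and we borrow the idea of building a tree from such partitions. Inference differs from routing because variables can be eliminated along the way, and the exponent turns out to be different.

We show that the worst-case load on the best spanning tree is $\Theta(L^{4/3})$. The lower bound allows any tree, any number of passes, and arbitrary piecewise smooth local computations. The exponent comes from two competing costs. A dense group of $L$ nodes attached through $k$ links can be summarized by a Schur complement, which puts about $k^2$ numbers on one link. Alternatively, its coefficients can be spread over the links, which puts about $L^2/k$ on each. The costs agree at $k=L^{2/3}$. We prove that no algorithm escapes both, and that this balance can be achieved in every graph.

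Section 2 describes the model. Section 3 bounds the information crossing a cut, and Section 4 derives the lower bound, together with a finite precision version. Sections 5 and 6 construct the tree, and Section 7 gives the algorithm. Section 8 treats communication over all edges, and Section 9 treats binary variables. Section 10 compares the bounds, and Section 11 closes with open questions.

## 2 The setting

Let $G$ be a connected graph on $N$ nodes. The posterior density of the scalar variables $x_i$ is proportional to
$$\exp\{-\tfrac12x^TJx+b^Tx\}.$$
Here $J$, denoted $V_{x,x}$ in [14], is symmetric positive definite, and $J_{ij}=0$ whenever $i\ne j$ are nonadjacent. We call such a pair $(J,b)$ *admissible*. The means are the entries of $\hat x=J^{-1}b$, and the variances are the diagonal entries of $J^{-1}$. Our conventions are as follows.

1. Every node knows $G$. Node $i$ initially holds $b_i$ and row $i$ of $J$.

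2. $\mathcal G_L$ is the class of connected graphs having a spanning tree with at most $L$ special nodes. It includes every connected graph on at most $L$ nodes. Implied constants are absolute, and in particular independent of $N$.

3. An *algorithm* has finitely many rounds and must be correct on every admissible input. In each round, each node runs a finite program and sends real numbers to neighbors. A program step either evaluates a $C^\infty$ function, with open domain, of numbers available at the node, or branches on the sign of such a number. This is the meaning of "piecewise smooth." Some such restriction is necessary, since otherwise one real number could encode all the data.

4. The *load* of an edge is the total number of reals crossing it, in both directions. The load of an algorithm is the maximum over edges and inputs. An algorithm *runs on* a spanning tree $T$ if it uses only edges of $T$. The tree may depend on $G$, but not on the input.

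5. Suppose the input ranges over an open subset of an affine space. A continuous function on an open set either vanishes identically or has a fixed nonzero sign on a smaller open set. Treating the tests in turn, we obtain a nonempty open set on which every test has a fixed outcome. On that set the schedule is fixed, and every message and output is a smooth function of the node's data and the numbers it has received.

## 3 Information across a cut

In this section we obtain the two-party bound that we need. It is a counterpart of the bound in [11] for symmetric matrices and smooth messages, and it starts from the differential viewpoint of [1].

Call a partition $(A,B)$ of the nodes *$r$-linked* if there are cliques $K\subseteq A$ and $K'\subseteq B$, of $r$ nodes each, joined by $r$ node-disjoint paths in $G$.

**Lemma 1.** *Suppose a prescribed node $z$ outputs its exact mean, or its exact variance. Then, on some input, at least $r(r-2)/4$ numbers cross any given $r$-linked cut.*

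### 3.1 Choice of inputs

By symmetry assume $z\in A$. Set $b=e_z$, so that either output equals $f=[J^{-1}]_{zz}$. Write
$$X=J_{KK},\qquad Y=J_{K'K'},\qquad u=\hat x_K,\qquad v=\hat x_{K'},\qquad \Gamma=[J^{-1}]_{KK'}.$$

We can arrange that $\det\Gamma\ne0$, $u\ne0$ and $v\ne0$. To see this, consider $J=I-\varepsilon M$ with small $\varepsilon>0$. If $M$ is the adjacency matrix of the $r$ paths, then $\Gamma$ is a positive diagonal matrix after reordering. If $M$ is the adjacency matrix of $G$, then $u$ and $v$ are positive. All these quantities are rational in $J$, so the three conditions hold together on a dense open set of admissible matrices.

Fix such a matrix, and let only $(X,Y)$ vary, in a small open set $\Omega$. For symmetric directions $\Xi$ of $X$ and $\Upsilon$ of $Y$, differentiation of $J^{-1}$ gives
$$\partial_\Xi v=-\Gamma^T\Xi u,\qquad \partial_\Upsilon u=-\Gamma\Upsilon v,\qquad \partial_\Upsilon f=-v^T\Upsilon v. \tag{1}$$

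Shrink $\Omega$ as in Convention 5, and let $m_1,\dots,m_s$ be the numbers crossing the cut, in order. A number sent from $A$ has the form $\phi_t(X,m_1,\dots,m_{t-1})$, and one sent from $B$ has the form $\phi_t(Y,m_1,\dots,m_{t-1})$. The output $f$ is a smooth function of $X,m_1,\dots,m_s$.

### 3.2 Directions not yet revealed

At each point of $\Omega$, define
$$\mathcal X_t=\{\Xi:\partial_\Xi m_1=\dots=\partial_\Xi m_t=0\},\qquad 
\mathcal Y_t=\{\Upsilon:\partial_\Upsilon m_1=\dots=\partial_\Upsilon m_t=0\}.$$
By induction and the chain rule, $\mathcal X_t$ is the common kernel of the partial derivatives $\partial\phi_j/\partial X$ over the numbers $j\le t$ sent from $A$. Hence $\mathcal X_t$ depends only on $X,m_1,\dots,m_t$. Likewise, $\mathcal Y_t$ depends only on $Y,m_1,\dots,m_t$. Each transmission shrinks at most one of these spaces, by at most one dimension, so
$$\operatorname{codim}\mathcal X_t+\operatorname{codim}\mathcal Y_t\le t. \tag{2}$$

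Put $\alpha_t=\dim(\mathcal X_tu)$ and $\beta_t=\dim(\mathcal Y_tv)$. Since $u,v\neq 0$, we have $\alpha_0=\beta_0=r$. The sum $\alpha_t+\beta_t$ drops by at most one per step.

Ranks are lower semicontinuous. We may therefore shrink $\Omega$ so that, for every $t$, the maps
$$\Xi\mapsto(\partial_\Xi m_j)_{j\le t},\qquad \Xi\mapsto\big((\partial_\Xi m_j)_{j\le t},\ \Xi u\big)$$
and their analogues for $Y$ have constant rank. Then $\alpha_t$ and $\beta_t$, being differences of these ranks, are constant on $\Omega$.

By the constant rank theorem, each $\Xi\in\mathcal X_t$ is the initial velocity of a curve along which $Y,m_1,\dots,m_t$ are fixed. The space $\mathcal Y_t$ is then fixed along that curve as well. The same holds with the two sides exchanged.

### 3.3 Counting dimensions

For $\Upsilon\in\mathcal Y_s$ we have $\partial_\Upsilon f=0$, and hence $v^T\Upsilon v=0$. Differentiate this identity along a curve as above, with velocity $\Xi\in\mathcal X_s$. By (1),
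$$(\Xi u)^T\,\Gamma\,(\Upsilon v)=0.$$
Since $\Gamma$ is invertible, $\alpha_s+\beta_s\le r$. There is therefore a time $t$ at which $\alpha_t+\beta_t=r$. Fix that time and write $\alpha,\beta$ for these dimensions.

Both $(\mathcal X_tu)^\perp$ and $\Gamma\mathcal Y_tv$ have dimension $\beta$. Take $\lambda\in(\mathcal X_tu)^\perp$ and $\Upsilon\in\mathcal Y_t$, and follow a curve with velocity $\Upsilon$ along which $\mathcal X_t$ is fixed. The space $\mathcal X_tu(\tau)$ has constant dimension, so the projection $\lambda(\tau)$ of $\lambda$ onto its orthogonal complement is smooth. For every $\Xi\in\mathcal X_t$ we have $\lambda(\tau)^T\Xi u(\tau)=0$. Differentiating at $\tau=0$ gives
$$\lambda'(0)^T\Xi u-\lambda^T\Xi\,\Gamma\Upsilon v=0.$$

Thus every $\Xi\in\mathcal X_t$ with $\Xi u=0$ vanishes, as a bilinear form, on $(\mathcal X_tu)^\perp\times\Gamma\mathcal Y_tv$. In a basis containing bases of both subspaces, this sets $\beta^2$ entries of a symmetric matrix to zero. At most $\beta(\beta-1)/2$ pairs of these entries coincide by symmetry, which leaves at least $\beta(\beta+1)/2$ independent conditions. The space $\{\Xi\in\mathcal X_t:\Xi u=0\}$ has codimension $\operatorname{codim}\mathcal X_t+\alpha$. Consequently
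$$\operatorname{codim}\mathcal X_t+\alpha\ge\frac{\beta(\beta+1)}2,
\qquad
\operatorname{codim}\mathcal Y_t+\beta\ge\frac{\alpha(\alpha+1)}2,$$
where the second inequality follows by exchanging the sides. Adding them and using (2),
$$s\ge t\ge\frac{\alpha^2+\beta^2}{2}-\frac r2\ge\frac{r(r-2)}4.$$
This proves Lemma 1.

## 4 A graph that is hard on every spanning tree

Let $G_{q,k}$ consist of two cliques $Q$ and $Q'$, each with $q$ nodes, joined by a matching of $k$ edges. In this section $q=\lfloor L/2\rfloor\ge27$ and $k=\lfloor q^{2/3}\rfloor$. Then $3k\le q$ and $G_{q,k}\in\mathcal G_L$.

**Theorem 1.** *Every algorithm that runs on a spanning tree of $G_{q,k}$ and gives one prescribed node its exact mean, or its exact variance, has load $\Omega(L^{4/3})$.*

### 4.1 The two cuts

Let $T$ be any spanning tree, and consider the forests it induces on $Q$ and $Q'$.

Suppose first that, in one clique, say $Q$, every component has at most $2q/3$ nodes. Some union $A$ of these components satisfies $q/3\le|A|\le2q/3$: take one component in that range if there is one, and otherwise add components until the range is reached. Every tree edge leaving $A$ is a matching edge, so there are at most $k$ of them. Both $A$ and $Q\setminus A$ contain $\lceil q/3\rceil$ nodes. The cut defined by $A$ is therefore $\lceil q/3\rceil$-linked, by paths of length one.

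Otherwise, each clique has a component with more than $2q/3\ge2k$ nodes. Delete an edge of the tree path between these two components. The resulting cut separates them and is crossed by just one tree edge. In each component choose $k$ nodes that are not endpoints of the matching. The chosen sets are joined through the matching by $k$ disjoint paths of length three, so this cut is $k$-linked.

By Lemma 1, the load is at least
$$\min\left\{\frac{q(q-6)}{36k},\ \frac{k(k-2)}4\right\}=\Omega(L^{4/3}). \tag{3}$$
This proves Theorem 1.

### 4.2 Finite precision

When all variances are wanted, the bound survives without smoothness or exactness. We use set disjointness across a small cut, in the manner of [4]. Deciding with error probability at most $1/3$ whether two subsets of an $m$-element set intersect takes $\Omega(m)$ bits, even with shared randomness [7].

**Theorem 2.** *Let the $N=2q$ nodes of $G_{q,k}$ exchange bits along a spanning tree on a fixed schedule, with arbitrary local computation and shared randomness. Suppose that, on each input, with probability at least $2/3$, every node obtains its variance to within $N^{-82}$. Then some edge carries $\Omega(L^{4/3})$ bits.*

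Take the $r$-linked cut from Section 4.1, whose paths have a common length $\ell\in\{1,3\}$. Number both cliques $K,K'$ according to these paths. Give the two sides sets $F,F'$ of pairs from $\{1,\dots,r\}$. Let $M$ be the adjacency matrix formed by the paths, the edges $F$ in $K$, and the edges $F'$ in $K'$. Put
$$\varepsilon=N^{-10},\qquad J=I-\varepsilon M,\qquad g(F,F')=\operatorname{tr}J^{-1}.$$
Expanding the inverse gives
$$g(F,F')-g(F,\emptyset)-g(\emptyset,F')+g(\emptyset,\emptyset)=\sum_j w_j\varepsilon^j, \tag{4}$$
where $w_j\le N^j$ counts closed walks of length $j$ that use an edge of $F$ and an edge of $F'$.

Such a walk has length at least $2\ell+2$, and that length occurs exactly when $F\cap F'\ne\emptyset$. Let $\eta=\varepsilon^{2\ell+2}\ge N^{-80}$. If the sets intersect, (4) is at least $\eta$. Otherwise it is at most $2(N\varepsilon)^{2\ell+3}\le2\eta/N$.

The outputs determine $g(F,F')$ to within $\eta/N$. Side $B$ can send the sum of its outputs minus $g(\emptyset,F')$, to the same accuracy, in $O(\log N)$ bits. For large $N$, side $A$ can then decide disjointness. Hence $\Omega(r^2)$ bits cross the cut, and division by the number of tree edges, as in (3), proves Theorem 2.

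## 5 Growing connected sets

The Győri–Lovász theorem divides a highly connected graph into connected parts of prescribed sizes. We need a version for arbitrary graphs, in which the parts may stop at a small separator. The argument is an adaptation of Győri's exchange proof [5], as presented in [6], with all unfinished parts growing at once.

**Lemma 2.** *Let $H$ be a graph with positive integer node weights $w$ and total weight $w(H)$. Let $t_1,\dots,t_d$ be distinct nodes and $C$ a positive integer. There are disjoint connected sets $W_i\ni t_i$, with union $W$, and a set $Z_0\subseteq W$, such that:*

*(a) $|Z_0|\le w(H)/C$, and each $W_i$ contains at most one node of $Z_0$;*

*(b) every node of $W$ with a neighbor outside $W$ belongs to $Z_0$;*

*(c) $w(W_i\setminus Z_0)\le C$ for every $i$.*

We first treat unit weights, and obtain the stronger conclusion $|W_i|\le C$.

A *packing* is a family of disjoint connected sets $U_i\ni t_i$ with $|U_i|\le C$. It is *maximum* if it covers as many nodes as possible. A set is *full* if it has $C$ nodes. For $z\in U_i$, let $R(z)$ be the set of nodes reachable from $t_i$ within $U_i\setminus\{z\}$, with $R(t_i)=\emptyset$.

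Let $S_0$ be the union of the sets that are not full. A *cascade* is a sequence of distinct covered nodes $z_1,\dots,z_p$ such that, with
$$S_j=S_{j-1}\cup R(z_j),$$
each $z_j$ lies outside $S_{j-1}$ and has a neighbor in it. If $i<j$ and $z_i,z_j$ belong to the same set $U_h$, then
$$R(z_i)\cup\{z_i\}\subseteq R(z_j). \tag{5}$$
Indeed, the left side is connected, contains $t_h$, and avoids $z_j$.

The *profile* of a cascade is $(|S_0|,\dots,|S_p|)$. Among all maximum packings and their cascades, choose the lexicographically largest profile $(\sigma_0,\dots,\sigma_p)$. A proper extension counts as larger. We prove the following by induction on $j\le p$:

> In any maximum packing with a cascade of profile $(\sigma_0,\dots,\sigma_j)$, no uncovered node has a neighbor in $S_j$.

For $j=0$, such a node could be added to a set that is not full. Let $j>0$, and suppose an uncovered node $a$ has a neighbor in $S_j$. By induction it has none in $S_{j-1}$, so it has one in $R(z_j)$.

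Let $U_h$ be the set containing $z_j$, which is full. If $U_h=R(z_j)\cup\{z_j\}$, put $y=z_j$. Otherwise let $y$ be a node of $U_h\setminus(R(z_j)\cup\{z_j\})$ farthest from $z_j$ within $U_h$. In either case, replacing $y$ by $a$ keeps $U_h$ connected and full, and keeps $t_h$ in it. We obtain another maximum packing.

For $i<j$, the node $z_i$ remains covered and $R(z_i)$ is unchanged. This follows from (5) and the fact that $a$ has no neighbor in $S_{j-1}$. Thus $z_1,\dots,z_{j-1}$ is still a cascade with the same profile. If $y=z_j$, then $z_j$ is now an uncovered neighbor of $S_{j-1}$, contrary to the induction hypothesis. If $y\ne z_j$, then $z_1,\dots,z_j$ is still a cascade and $S_j$ has gained $a$, contrary to the choice of profile. The induction is complete.

In the chosen packing, every neighbor of $S_p$ outside $S_p$ is therefore covered. It must be a cascade node, since otherwise the cascade could be extended. By (5), it is the last cascade node of its set.

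For each full $U_i$, let $z$ be its last cascade node, or $t_i$ if it has none. Put $W_i=R(z)\cup\{z\}$ and place $z$ in $Z_0$. For the other sets put $W_i=U_i$. Then $W\setminus Z_0=S_p$, and all neighbors of this set lie in $W$. Also $|Z_0|$ is the number of full sets, which is at most $w(H)/C$. This settles unit weights.

For general weights, attach $w(v)-1$ new leaves to each node $v$, apply the unit case, and discard the new leaves. If $v\in W_i\setminus Z_0$, then all its leaves were covered by (b), and connectedness puts them in the same set as $v$. This gives (c), and Lemma 2 follows.

## 6 Choosing the spanning tree

This section and the next establish the matching upper bound.

**Theorem 3.** *Every $G\in\mathcal G_L$ has a spanning tree on which all means and variances can be computed exactly, for every admissible input, with load $O(L^{4/3})$. The algorithm uses only arithmetic operations.*

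If $G$ is a tree, ordinary message passing suffices, so we assume it has a loop.

### 6.1 The core

Let $T_0$ be a spanning tree with at most $L$ special nodes, and let $T_1$ be its smallest subtree containing them. The *core nodes* are the special nodes and the nodes of degree at least three in $T_1$. All leaves of $T_1$ are special, so the number $n$ of core nodes satisfies $2\le n\le2L$.

The nodes outside $T_1$ form pendant trees. The remaining edges form *strands*: the single edges outside $T_0$, and the paths into which the core nodes divide $T_1$. Apart from pendant trees, an interior node of a strand has only its two neighbors on that strand.

Let $H$ be the connected simple graph on the core nodes in which two nodes are adjacent if a strand joins them.

### 6.2 Clusters

Fix a positive integer $C$. Initially, the set $\mathcal U$ of unassigned nodes is the whole core, and $Z=\emptyset$. Repeat the following until $\mathcal U$ is empty.

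1. Among **all** core nodes, assigned or not, choose a *center* $c$ with the largest number $d$ of neighbors in $\mathcal U$.
2. Apply Lemma 2 to the subgraph of $H$ induced by $\mathcal U\setminus\{c\}$. Use these $d$ neighbors as the $t_i$, and use the weights $w(v)=\deg_H(v)$.
3. Call the sets $W_i$ *branches*. Their union, together with $c$ if $c\in\mathcal U$, is the next *cluster*. Remove it from $\mathcal U$, and add $Z_0$ to $Z$.

Since $H$ is connected, $d\ge1$. By the choice of center,
$$\sum_{v\in\mathcal U}\deg_H(v)=\sum_{c'\text{ in the core}}\#\{\text{neighbors of }c'\text{ in }\mathcal U\}\le nd.$$
A step therefore adds at most $nd/C$ nodes to $Z$, while it assigns at least $d$ nodes. Summing over the steps, and using (a) and (c), we get
$$|Z|\le\frac{n^2}{C},\qquad \sum_{v\in W_i}\deg_H(v)\le C+n\quad\text{for every branch}. \tag{6}$$
All unassigned neighbors of the center enter its cluster. Together with (b), this shows that
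$$\text{a node with a neighbor in a later cluster belongs to }Z. \tag{7}$$

### 6.3 The tree

For each step, take a spanning tree of every branch and the edges joining $c$ to the $t_i$. This is a tree that meets the earlier clusters in at most the node $c$. The union over all steps is thus a forest. Extend it to a spanning tree $T_H$ of $H$.

The *owner* of an edge of $H$, and of its strands, is its endpoint in the later cluster. Within a cluster, either endpoint may be chosen. Let $T$ consist of:

- all pendant trees, with their attaching edges;
- one complete strand for each edge of $T_H$;
- every other strand, with its edge at the non-owning end deleted.

Then $T$ is a spanning tree of $G$.

## 7 Computing the means and variances

The posterior density is a product of node factors and edge factors. Up to a constant, a Gaussian factor in $j$ variables is specified by $j(j+3)/2$ numbers. The same count applies to a mean vector together with a covariance matrix. As in [14], we reduce to a smaller system, solve it, and substitute back. Here the reduction has two stages, and the smaller system is indexed by $Z$.

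### 7.1 Stage 1: Reduction to the core

Eliminate the pendant trees by ordinary message passing. Then eliminate the interior of each strand, one node at a time, moving toward its owner. Each message is a factor in two variables: the non-owning end and the receiver. The first interior node already knows its coupling to the non-owning end, so the deleted edge is not needed.

This uses at most five numbers per edge. Each core node $v$ now holds its own factor and one factor for each edge of $H$ that it owns. These amount to at most $2+5\deg_H(v)\le7\deg_H(v)$ numbers.

### 7.2 Stage 2: Elimination at the centers

Each node of a branch sends its factors to the center of its cluster. Different branches use different edges, so by (6) this costs at most $7(C+n)$ numbers per edge. A node that is the center of several clusters treats them separately.

By (7) and the ownership rule, a variable outside $Z$ occurs only in factors of its own cluster. The center can therefore multiply these factors and integrate out all variables of the cluster outside $Z$. What remains is a factor in $x_Z$ alone. The center retains the conditional distribution of the eliminated variables given $x_Z$.

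### 7.3 Stage 3: Solution of the reduced system

Multiply the factors in $x_Z$ along $T$ toward any root, by adding their coefficients. The root computes the mean and covariance of $x_Z$ and broadcasts them. This costs at most $|Z|(|Z|+3)$ numbers per edge.

### 7.4 Stage 4: Backsubstitution

Each center combines the distribution of $x_Z$ with its stored conditional distribution. It returns to each node of the cluster the marginal of that node and of every pair that the node owns.

Stage 1 is then reversed. A strand node receives the marginal of the two variables on which its conditional distribution depends. It computes its own marginal and the pair marginal needed by the next node. Pendant trees are treated in the same way. The messages have the same sizes as in Stages 1 and 2.

Whenever a variable is integrated out, all factors containing it have been collected. The pivots are therefore those of Gaussian elimination on the positive definite matrix $J$, and none is zero. The algorithm is exact, and its load is at most
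$$10+14(C+n)+|Z|(|Z|+3). \tag{8}$$
Taking $C=\lceil n^{4/3}\rceil$ gives $|Z|\le n^{2/3}$. Since $n\le2L$, we have proved Theorem 3.

## 8 Using all edges

We now measure the price of being confined to a tree. The upper bound in this section assembles known ideas: finite termination of conjugate gradients, used for inference in [16], recovery of variances from the search directions [15], and random diagonal scaling [17].

**Theorem 4.** *If all edges may be used, the worst-case load over $\mathcal G_L$ for the exact means is $\Theta(L)$. The same holds for the variances, if the algorithm may use random numbers and must be exact with probability one.*

For the lower bound, take $G_{q,q}$ with $q=\lfloor L/2\rfloor$. Its matching defines a $q$-linked cut with $q$ edges, so the load is at least $(q-2)/4$. Lemma 1, and hence Theorem 1, also covers algorithms that are exact with probability one. By Fubini's theorem, the random numbers can be fixed so that the output is correct for almost every $(X,Y)$. Continuity then makes it correct on the open set of Convention 5.

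For the upper bound, perform Stage 1 and send each strand's factor to both ends. The core nodes now hold the rows of an $n\times n$ positive definite system with matrix $M$. A conjugate gradient iteration exchanges $O(1)$ numbers along each strand and computes $O(1)$ inner products along a spanning tree. After at most $n$ iterations the core means are known, and backsubstitution gives the rest.

For the variances, apply conjugate gradients to $M'=DMD$ with right side $g$. Choose the entries of $g$ and of the diagonal matrix $D$ independently and uniformly from $[1,2]$.

Some positive diagonal $D$ makes the eigenvalues of $M'$ distinct. Indeed, choose one inductively for the leading block, and let the last entry of $D$ tend to zero. The eigenvalues tend to $n-1$ distinct positive numbers and zero. It follows that $\det[g,M'g,\dots,M'^{\,n-1}g]$ is a nonzero polynomial in $(D,g)$.

With probability one, the iteration thus produces $n$ conjugate directions $p_j$, and
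$$M^{-1}=\sum_{j=1}^n\frac{(Dp_j)(Dp_j)^T}{p_j^TM'p_j}.$$
Each core node accumulates the entries for itself and its neighbors in $H$. Reversing Stage 1 completes the computation with load $O(L)$.

## 9 Binary variables

Plarre and Kumar ask whether their ideas extend beyond Gaussian models. Consider
$$p(x)\propto\exp\Big\{\sum_i\theta_ix_i+\sum_{\{i,j\}\in E(G)}\theta_{ij}x_ix_j\Big\},\qquad x\in\{0,1\}^N,$$
where each node holds its own and its incident parameters. Our construction applies, with possibly exponential local computation, but only a logarithmic saving over $L^2$ is possible.

**Theorem 5.** *For exact single-node marginals in these models, the worst-case load over $\mathcal G_L$ is $\Theta(L^2/\log L)$, both on the best spanning tree and when all edges may be used.*

For the upper bound, use Sections 6 and 7 with tables in place of Gaussian factors. The load is $O(C+n+2^{|Z|})$. Taking $C=\lceil n^2/\log_2n\rceil$ gives $2^{|Z|}\le n$.

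For the lower bound, take $G_{q,k}$ with $k=2j$ and $q=2j+2^{j+1}$, where $j$ is the largest integer with $2q\le L$. Call the endpoints of the matching *ports*. Summing the factors within $Q$ over its other variables gives a positive table $a\in\mathbb R^{2^k}$, indexed by the port values.

We claim that the Jacobian of $a$ with respect to the parameters in $Q$ has rank $2^k$ on a dense open set. Write the port values as $(s',s'')\in\{0,1\}^j\times\{0,1\}^j$. Name the other variables $y_\sigma$ and $y'_\tau$, for $\sigma,\tau\in\{0,1\}^j$. Choose the parameters so that the exponent within $Q$ is
$$\gamma\sum_\sigma y_\sigma\big(1-2d_H(s',\sigma)\big)+\gamma\sum_\tau y'_\tau\big(1-2d_H(s'',\tau)\big).$$
This is possible because the Hamming distance $d_H$ to a fixed string is affine. The derivative of $\log a_{(s',s'')}$ with respect to the coupling of $y_\sigma$ and $y'_\tau$ is $\mathbb E[y_\sigma y'_\tau\mid s',s'']$. As $\gamma\to\infty$, this square matrix tends to the identity. Analyticity proves the claim.

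Fix all matching couplings at one. Summing out $Q'$ gives another positive table $h$ on the ports of $Q$. It is the table of $Q'$ multiplied by a Kronecker power of an invertible $2\times2$ matrix, so its Jacobian also has full rank on a dense open set. The marginal of the first port is
$$f=\frac{\sum_s s_1a_sh_s}{\sum_s a_sh_s}.$$
Its mixed Hessian in $(a,h)$ is $\operatorname{diag}(s_1-f)/\sum_sa_sh_s$ plus a matrix of rank at most two. As $0<f<1$, its rank is at least $2^k-2$. The same holds in the original parameters wherever both Jacobians are surjective.

Now use Abelson's bound [1]. In the notation of Section 3.2, applied to these parameters, the mixed Hessian vanishes on the product of the two final spaces of unrevealed directions. By (2), its rank is at most the number of reals crossing the cut. Some matching edge therefore carries at least $(2^k-2)/k=\Omega(L^2/\log L)$ numbers. This proves Theorem 5.

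## 10 Complexity of the algorithms

Table 1 collects the bounds. In its first row, the upper bound follows by performing Stage 1 and collecting all core factors at one node. The example below supplies the lower bound.

| Variables | Links used | Worst-case load over $\mathcal G_L$ |
|---|---|---|
| Gaussian | Tree with the fewest special nodes | $\Theta(L^2)$ |
| Gaussian | Best spanning tree | $\Theta(L^{4/3})$ |
| Gaussian | All edges | $\Theta(L)$ |
| Binary | Best spanning tree, or all edges | $\Theta(L^2/\log L)$ |

*Table 1. Real numbers on the busiest link. In the third row, the variances are exact with probability one.*

**Example.** Take a clique on $v_1,\dots,v_L$, with $L\ge4$. For each $i<L$, add a detour from $v_i$ to $v_{i+1}$ through at least one new node. The detours form a spanning path with exactly $L$ special nodes.

This is the unique tree with at most $L$ special nodes. If some $v_j$ is not special, the tree contains the star at $v_j$. Every other clique node, and an interior node of every detour, is then special, giving at least $2L-2$. If all $v_j$ are special, no other node can be, and the tree contains every detour.

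Each edge of the middle detour defines an $\lfloor L/2\rfloor$-linked cut, with the same two cliques. By the proof of Lemma 1, there is an input on which all these edges carry $\Omega(L^2)$ numbers. If this detour contains half the nodes, the total traffic is $\Omega(NL^2)$, even for one mean.

In contrast, use the star at $v_1$ and hang each detour from one of its ends. Performing Stage 1 and collecting the factors at $v_1$ gives load $O(L)$. Minimizing the number of special nodes can thus increase the load by a factor of order $L$.

**Finding the tree.** The proof of Lemma 2 is not a polynomial-time procedure. At a small loss, it can be replaced by the following theorem of [3]. If node demands can be routed to $d$ sinks with at most $C$ units through each node, counting its own demand, then one can find in polynomial time a routing along disjoint trees rooted at the sinks, each carrying at most $(1+\ln d)C$.

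Assume $C\ge n$. In Step 2 of Section 6.2, compute a maximum flow to the $t_i$, with node capacities $C$ and supplies at most $w(v)$. Its minimum cut gives a set $Z_0$ of at most $nd/C$ saturated nodes, and a set $I$ of nodes on the sink side whose supplies are fully used. The sinks and all neighbors of $I$ lie in $I\cup Z_0$, and no flow leaves that set except into the sinks.

Apply the cited theorem within $I\cup Z_0$, with demands $w$ on $I$ and $C$ on $Z_0$. The resulting branches satisfy (b) and have weight at most $(1+\ln n)C$. The load becomes $O(C\log n+n^4/C^2)$ for $n\le C\le n^2$. Hence a tree with load $O(L^{4/3}\log^{2/3}L)$ can be found in polynomial time.

## 11 Concluding remarks

The quadratic load of extended message passing cannot be improved in the worst case on the tree with the fewest special nodes. A different tree reduces it to $O(L^{4/3})$, and no choice of tree or piecewise smooth messages lowers that exponent. Any further gain requires communication over edges outside the tree.

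These are worst-case statements about communication. As in [14], the nodes need to know the graph, and the centers may do substantial local work. If there are only $E$ non-tree edges, collecting the core factors already gives load $O(E)$. The saving therefore concerns graphs with $E$ larger than $L^{4/3}$.

We have not determined the optimal load as a joint function of $L$ and $E$. Our algorithm also makes several passes, and we do not know whether one inward and one outward pass can attain $O(L^{4/3})$.
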